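# The Itô Correction in the Law of the Iterated Logarithm and Central Limit Theorem for L-Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study L-statistics whose score and kernel, the latter on the quantile scale, satisfy $L^2$ Hölder conditions of positive orders $\alpha$ and $\beta$ with $\alpha+\beta\le1$. For $\alpha+\beta=1$ we give necessary and sufficient conditions for the bounded law of the iterated logarithm, for boundedness in probability under the norming $\sqrt n$, and for convergence, jointly with the quantile process, to a functional of the Brownian bridge. Every such limit is a Gaussian term, whose influence function is a Stratonovich integral, minus half the integral of the absolute bridge against the covariation of score and kernel. This applies to almost every pair of paths of Itô processes with continuous coefficients. For $\alpha+\beta<1$ we characterize joint convergence under the norming $n^{(\alpha+\beta)/2}$.

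## 1 Introduction

Let $U,U_1,U_2,\dots$ be independent and uniform on $(0,1)$. Let $F^{\leftarrow}$ be the quantile function of a distribution $F$, and put $X_i=F^{\leftarrow}(U_i)$. A score $J$ and a Borel kernel $H$ define the L-statistic

$$L_n=\frac1n\sum_{i=1}^n c_{i,n}H(X_{i:n}),\qquad c_{i,n}=n\int_{(i-1)/n}^{i/n}J(t)\,dt .$$

Write $g=H\circ F^{\leftarrow}$ and $\mu=\int_0^1Jg$. If $Q_n$ is the right-continuous empirical quantile function of $U_1,\dots,U_n$, then $L_n=\int_0^1J\,g(Q_n)$. We also write

$$\Delta_nf=\frac1n\sum_{i=1}^nf(U_i)-\int_0^1f=\int_0^1\big(f(Q_n)-f\big).$$

The known versions of the central limit theorem (CLT) and the law of the iterated logarithm (LIL) approximate $L_n-\mu$ by $\Delta_n\psi$, where $\psi(y)=\int^yJ\,dg$. In Wellner (1977), Shorack and Wellner (1986) and Mason and Shorack (1992), this integral exists because $g$ is locally of bounded variation. The same is true in Kaji (2019). Li, Rao and Tomkins (1997) moved all the regularity to the score. For Lipschitz $J$ and any integrable $g$, they proved that the CLT and the LIL are each equivalent to $Jg\in L^2$. Li, Liu and Rosalsky (2008) treated infinite variance, again for Lipschitz $J$.

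These results suggest asking what happens when the one derivative is *shared*, so that $J$ has smoothness $\alpha$ and $g$ has smoothness $1-\alpha$. This is the borderline at which the integral of Young (1936) may cease to exist. See Dudley and Norvaiša (1999) for its statistical uses and Friz and Seeger (2021) for its Besov version. Two examples show that the answer differs from both known cases.

**Example 1.1** Li, Rao and Tomkins illustrate their theorem by taking a Wiener path $W$ as the kernel. Let $F$ be uniform, and let $W$ be the score as well. Then

$$L_n-\mu=\tfrac12\Delta_nW^2-\tfrac12\int_0^1\big(W(Q_n(t))-W(t)\big)^2dt .$$

We shall see that, for almost every path, both terms have order $n^{-1/2}$. The limit law is not normal, and the upper and lower LIL constants differ in absolute value. If the score is an independent Wiener path, the limit is normal. So the smoothness of $J$ and $g$ does not decide normality.

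**Example 1.2** For $e_k\in\{-1,0,1\}$, the functions

$$J(t)=\sum_{k\ge1}e_k2^{-k/2}\cos(2^{k+1}\pi t),\qquad g(t)=\sum_{k\ge1}2^{-k/2}\sin(2^{k+1}\pi t)$$

are Hölder of order $1/2$. For suitable $e_k$ the bounded LIL holds, although $\sqrt n(L_n-\mu)$ is not bounded in probability. Thus the equivalence found for Lipschitz scores breaks down.

Our main objective is the expansion

$$L_n-\mu=\Delta_n\psi-\frac12\int_{(0,1)}|Q_n(t)-t|\,\kappa(dt)+r_n ,\tag{1.1}$$

with $r_n$ negligible, together with exact conditions for its validity on the borderline. Here $\psi$ is the symmetric (Stratonovich) integral of $J$ against $g$, and $\kappa$ is their covariation. Both are defined by the regularization of Russo and Vallois (1993, 1995). The closest earlier result we know is the nonnormal limit of Stigler (1973) for a mean trimmed at a gap of $F$. It corresponds to an atom of $\kappa$. Our hypotheses also restrict the tails of $g$, so they do not contain the heavy-tailed results cited above.

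The proof follows Li, Rao and Tomkins in separating a sum of independent variables from a remainder controlled by the empirical process. Here we first average $g$ over a small fraction of the distance by which the order statistics move. The summands then depend on $n$, and the remainder is an asymptotically equicontinuous, generally nonlinear, functional of the quantile process. For necessity we recover derivatives of the statistical functional from its limit law by Cameron–Martin shifts, an idea related to van der Vaart (1991).

Section 3 treats Itô processes and the two examples. Section 4 treats total smoothness less than one.

## 2 Main Results

We write $\|\cdot\|_p$ for the $L^p$ norm on the domain of the function, and $\|\cdot\|$ for the supremum norm. For $0<\alpha<1$, let $\mathcal N^\alpha$ be the Nikolskii class of Borel functions $f\in L^2(\mathbb R)$ with $\|f(\cdot+h)-f\|_2\le C|h|^\alpha$ for all $h$. It contains the compactly supported Hölder functions of order $\alpha$. The class $\mathcal N^{1/2}$ also contains the compactly supported functions of bounded variation.

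We assume throughout that $J$ and $g$ have been extended from $(0,1)$ to $\mathbb R$ so that

$$J\in\mathcal N^\alpha,\qquad g\in\mathcal N^\beta,\qquad \alpha,\beta>0,\qquad \gamma:=\alpha+\beta\le1. \tag{2.1}$$

For $0<h\le1$ define $\psi_h$ and $\kappa_h$ by $\int_0^1\psi_h=0$ and

$$\psi_h'(t)=J(t)\,\frac{g(t+h)-g(t-h)}{2h^\gamma},\qquad \kappa_h(t)=\frac{(J(t+h)-J(t))(g(t+h)-g(t))}{h^\gamma}.$$

Put $\sigma^2(h)=\int_0^1\psi_h^2$. The Cauchy–Schwarz inequality gives

$$\|\psi_h\|\le\|\psi_h'\|_1\le Ch^{-\alpha},\qquad\|\kappa_h\|_1\le C. \tag{2.2}$$

Let $\mathcal D=C_c^\infty(0,1)$. We consider two conditions as $h\downarrow0$.

**(S)** $\psi_h$ converges in $L^2(0,1)$ to some $\psi$.

**(C)** There is a finite signed measure $\kappa$ on $(0,1)$ with $\int\varphi\kappa_h\to\int\varphi\,d\kappa$ for all $\varphi\in\mathcal D$.

Let $I(t)=t$ and $a_n=(2n^{-1}\log\log n)^{1/2}$. Let $C_0$ be the space of continuous functions on $[0,1]$ vanishing at both ends, and let $\mathcal K$ be the set of absolutely continuous $b\in C_0$ with $\int b'^2\le1$. We use the theorems of Donsker, Finkelstein and Kiefer in the following form (see Shorack and Wellner (1986)):

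- $\sqrt n(Q_n-I)$ converges in distribution in $D[0,1]$ to a Brownian bridge $B$.
- Almost surely, $(Q_n-I)/a_n$ is relatively compact in the supremum norm, with limit set $\mathcal K$.
- $\|\mathbb F_n+Q_n-2I\|=o(n^{-1/2})$ a.s., where $\mathbb F_n$ is the empirical distribution function of the $U_i$.

**Theorem 2.1** (Necessary and Sufficient Conditions for the Bounded LIL and for Boundedness in Probability) *Assume (2.1) with $\gamma=1$.*

*(i) $\limsup_n|L_n-\mu|/a_n<\infty$ a.s. if and only if*

$$\sum_{j\ge2}j^{-c/\sigma^2(2^{-j})}<\infty\quad\text{for some }c>0, \tag{2.3}$$

*where terms with $\sigma(2^{-j})=0$ are read as $0$.*

*(ii) $\sqrt n(L_n-\mu)$ is bounded in probability if and only if $\sup_h\sigma(h)<\infty$.*

*(iii) If $\frac12n^{-1/2}\le h_n\le n^{-1/2}$ and $\sigma(h_n)\to\infty$, then $\sqrt n(L_n-\mu)/\sigma(h_n)\xrightarrow{d}N(0,1)$.*

**Theorem 2.2** (Necessary and Sufficient Conditions for a Joint Limit Law) *Assume (2.1) with $\gamma=1$. Then*

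$$\big(n^{\gamma/2}(L_n-\mu),\ \sqrt n(Q_n-I)\big)\xrightarrow{d}(T(B),B)\quad\text{for some Borel }T:C_0\to\mathbb R \tag{2.4}$$

*if and only if (S) and (C) hold. When they do, (1.1) holds with $r_n=o_P(n^{-1/2})$ and $r_n=o(a_n)$ a.s., and*

$$T(B)=-\int_0^1\psi\,dB-\frac12\int|B|\,d\kappa\quad\text{a.s.} \tag{2.5}$$

*Moreover, the set of limit points of $(L_n-\mu)/a_n$ is almost surely*

$$\Big\{-\int_0^1\psi b'-\frac12\int|b|\,d\kappa:\ b\in\mathcal K\Big\}. \tag{2.6}$$

We add three remarks. The first two concern $\gamma=1$.

(i) We have $L_n-\mu=\Delta_nf+o_P(n^{-1/2})$ for some $f\in L^2(0,1)$ if and only if (S) and (C) hold with $\kappa=0$. Indeed, such a representation gives (2.4) with $T$ odd. Then $\int|B|\,d\kappa$ is both odd and even in $B$, so it vanishes a.s. Since $B$ has full support in $C_0$, this forces $\kappa=0$.

(ii) If $\kappa\ne0$ has one sign, the limit (2.5) is not normal. Say $\kappa\ge0$, and write (2.5) as $Z-A$ with $A\geq 0$. By symmetry $Z$ and $A$ are uncorrelated, and $A$ is not constant, so $\operatorname{Var}(Z-A)>\operatorname{Var}Z$. If $Z-A$ were normal, its upper tail would be heavier than that of $Z$, contradicting $Z-A\le Z$.

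(iii) Other weights may be used if their step function $J_n$ satisfies $\|J_n-J\|_{L^2(0,1)}=o(n^{-\alpha/2})$, provided $\mu$ is replaced by $\int_0^1J_ng$. The reason is that the proof of Lemma 2.3 gives $\|g(Q_n)-g\|_2=O(\epsilon_n^\beta)$, in the notation below. This covers the weights $J(i/n)$ when $J$ is Hölder of some order greater than $\alpha/2$.

The proofs rest on two lemmas, valid for all $\gamma\le1$. We treat two settings together.

- **(P)** Here $\epsilon_n=n^{-1/2}$, and $\zeta_n$ is any number in $[\epsilon_n/2,\epsilon_n]$. "Eventually" means with probability tending to one, and $o(\cdot)$ and $O(\cdot)$ are in probability.
- **(AS)** Here $\epsilon_n=a_n$, and $\zeta_n$ is the power of $2$ in $(\epsilon_n/2,\epsilon_n]$. "Eventually" means almost surely for all large $n$, and $o(\cdot)$ and $O(\cdot)$ are almost sure.

In (AS), for large $j$, we have $\zeta_n=2^{-j}$ exactly on a block $n_j\le n<n_{j+1}$, where $n_j\sim\frac124^j\log j$.

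Fix $\delta\in\{1,\frac12,\frac14,\dots\}$. Dropping some subscripts, put

$$\eta=\delta\zeta,\qquad \ell=\eta/\epsilon\in[\delta/2,\delta],\qquad b_n=(Q_n-I)/\epsilon,\qquad T_n=\epsilon^{-\gamma}(L_n-\mu).$$

Constants $C$ never depend on $\delta$. Let $M_hf(t)=(2h)^{-1}\int_{t-h}^{t+h}f$ and $D_hf=(M_hf)'$. For bounded Borel $b$ and for $v\in\mathcal D$, define

$$m(t,x)=\epsilon^{1-\gamma}\big(J(t+\epsilon x)-J(t)\big)D_\eta g(t+\epsilon x),\qquad R_{\epsilon,\eta}(b)=\int_0^1\!\!\int_0^{b(t)}m(t,x)\,dx\,dt,$$

$$G_h(v)=h^{-\gamma}\int_0^1J(t)\big(g(t+hv(t))-g(t)\big)\,dt .$$

**Lemma 2.3** *In either setting, eventually*

$$\big|T_n-\ell^{\gamma-1}\epsilon^{-1}\Delta_n\psi_\eta+R_{\epsilon,\eta}(b_n)\big|\le C\delta^\beta(1+\|b_n\|). \tag{2.7}$$

*For $v\in\mathcal D$, and $h$ small in terms of $\delta$ and a bound on the $C^2$ norm of $v$,*

$$\Big|G_h(v)+\delta^{\gamma-1}\int_0^1\psi_{\delta h}v'+R_{h,\delta h}(v)\Big|\le C\delta^\beta(1+\|v\|). \tag{2.8}$$

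**Proof** Let $1<p\le2$, and let $f_n$ be nonrandom functions that depend on $n$ only through $\zeta_n$. Then eventually

$$|\Delta_nf_n|\le n^{1/p-1}(\log n)\|f_n\|_p. \tag{2.9}$$

In (P) this follows from the von Bahr–Esseen inequality $E|n\Delta_nf|^p\le Cn\|f\|_p^p$. In (AS), the same bound and Doob's inequality show that (2.9) fails somewhere in block $j$ with probability $O(j^{-p})$, which is summable.

By (2.1), $\|g-M_hg\|_2\le Ch^\beta$ and $\|D_hg\|_2\le Ch^{\beta-1}$. The same bounds hold for $J$ with $\alpha$ in place of $\beta$. The inequality $\|k\|^2\le\|k\|_2\|k'\|_2$ then gives

$$\|M_hJ\|\le Ch^{(\alpha-1)/2},\qquad\|M_{h/2}g-M_hg\|\le Ch^{\beta-1/2}.$$

Put $r=g-M_\eta g$ and $\bar J=M_\zeta J$. Choose $p$ with $\theta:=1-1/p=\beta/2$. Interpolation gives $\|M_{h/2}g-M_hg\|_{2p}\le Ch^{\beta-\theta/2}$. Summing over $h=\eta,\eta/2,\dots$, we get $\|r^2\|_p\le C\eta^{2\beta-\theta}$. Since $(n\eta)^{-\theta}\log n\to0$, (2.9) shows that eventually

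$$\|r(Q_n)\|_2^2=\int_0^1r^2+\Delta_nr^2\le C\eta^{2\beta}.$$

Now use the identity

$$\int_0^1J\big(r(Q_n)-r\big)=\int_0^1(J-\bar J)\big(r(Q_n)-r\big)+\int_0^1\big(\bar J-\bar J(Q_n)\big)r(Q_n)+\Delta_n(\bar Jr). \tag{2.10}$$

The first term on the right is at most $C\epsilon^\alpha\eta^\beta$ in absolute value. Minkowski's inequality gives

$$\|\bar J(Q_n)-\bar J\|_2\le2\epsilon\|b_n\|\,\|D_\zeta J\|_2\le C\|b_n\|\epsilon^\alpha,$$

so the second is at most $C\|b_n\|\epsilon^\alpha\eta^\beta$. By (2.9) with $p=2$, the third is at most $C\epsilon^{\beta+(1+\alpha)/2}\log n=o(\epsilon^\gamma)$. Hence replacing $g$ by $M_\eta g$ changes $T_n$ by at most the right side of (2.7).

Next, let $k$ be absolutely continuous with $k'\in L^2$, let $\Psi'=Jk'$, and let $q$ be bounded and Borel. Then

$$\int_0^1J\big(k(q)-k\big)=\int_0^1\big(\Psi(q)-\Psi\big)-\int_0^1\!\!\int_t^{q(t)}\big(J(y)-J(t)\big)k'(y)\,dy\,dt. \tag{2.11}$$

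Taking $k=M_\eta g$, $\Psi=\eta^{\gamma-1}\psi_\eta$ and $q=Q_n$ proves (2.7).

For (2.8), take $\epsilon=\zeta=h$ and replace $Q_n$ by $q=I+hv$. For small $h$ this is a diffeomorphism of $[0,1]$, and a change of variables gives

$$\int_0^1\big(f(q)-f\big)=-h\int_0^1fv'+O\Big(h^2\int_0^1|f|\Big). \tag{2.12}$$

In particular $\|r(q)\|_2\le2\|r\|_2$, and the term replacing $\Delta_n(\bar Jr)$ in (2.10) is $O(h^{1+\beta})=o(h^\gamma)$. Apply (2.11) as before, and then (2.12) to $\Psi$. By (2.2), the error in this last step is also $O(h^{1+\beta})$. $\square$

Put $u(x)=\operatorname{sgn}(x)|x|^\gamma$ and $w(x)=|x|^\gamma$.

**Lemma 2.4** *Fix $\delta$. Let $\epsilon_k\to0$ and $\ell_k=\eta_k/\epsilon_k\in[\delta/2,\delta]$, and write $R_k=R_{\epsilon_k,\eta_k}$.*

*(i) $|R_k(b)|\le C\delta^{\beta-1}\|b\|^{1+\alpha}$.*

*(ii) There are a subsequence and a continuous $\Phi$ on $C_0$ such that, along the subsequence, $R_k(b_k)\to\Phi(b)$ whenever $b_k\to b\in C_0$ uniformly.*

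*(iii) Assume (S) and (C). If $\gamma<1$, then $\psi'$ is a finite signed measure $d\psi$ on $(0,1)$. Whenever $b_k\to b\in C_0$ uniformly,*

$$\limsup_k\Big|R_k(b_k)-\int\big(\ell_k^{\gamma-1}b_k-u(b_k)\big)d\psi-\frac12\int|b_k|^\gamma d\kappa\Big|\le C\delta^\gamma ,$$

*where the first integral is omitted if $\gamma=1$.*

**Proof** The Cauchy–Schwarz inequality gives

$$\|m(\cdot,x)\|_1\le C\delta^{\beta-1}|x|^\alpha, \tag{2.13}$$

and (i) follows.

For $b\in C_0$ and $0<\rho\le1$, put $K=\|b\|+1$ and $S=\{(t,x):0\le t\le1,\ |x-b(t)|\le\rho\}$. Fix $y$. When $\epsilon$ is small, uniform continuity of $b$ shows that the $x$ with $(y-\epsilon x,x)\in S$ lie in an interval of length $3\rho$. Therefore

$$\iint_S|D_\eta g(t+\epsilon x)|^2\,dt\,dx\le3\rho\|D_\eta g\|_2^2 .$$

By Cauchy–Schwarz again,

$$\iint_S|m|\le CK^{\alpha+1/2}\delta^{\beta-1}\rho^{1/2}. \tag{2.14}$$

For large $k$ this bounds $|R_k(\tilde b)-R_k(b)|$, for all Borel $\tilde b$ with $\|\tilde b-b\|\le\rho$. Part (ii) follows by a diagonal argument on a countable dense subset of $C_0$.

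For (iii), put $A_h(t)=|h|^{-\gamma}J(t)(g(t+h)-g(t))$ and $A_0=0$. For $h>0$,

$$A_h-A_{-h}=2\psi_h',\qquad A_h+A_{-h}(\cdot+h)=-\kappa_h. \tag{2.15}$$

Since $\|A_{\pm h}\|_1\le Ch^{-\alpha}$, a shift of size $O(h)$ changes $\int\varphi A_{\pm h}$ by $O(h^{1-\alpha})$ for $\varphi\in\mathcal D$. Thus, under (2.1) alone,

$$A_{\pm h}=\pm\psi_h'-\tfrac12\kappa_h+o(1)\quad\text{as distributions on }(0,1). \tag{2.16}$$

We may pass to a subsequence with $\ell_k\to\ell$. By definition,

$$m(\cdot,x)=\ell_k^{\gamma-1}\psi'_{\eta_k}(\cdot+\epsilon_kx)-\frac{|x+\ell_k|^\gamma A_{\epsilon_k(x+\ell_k)}-|x-\ell_k|^\gamma A_{\epsilon_k(x-\ell_k)}}{2\ell_k}.$$

So (S), (C) and (2.16) give, for each $x$,

$$m(\cdot,x)\to\big(\ell^{\gamma-1}-D_\ell u(x)\big)\psi'+\tfrac12D_\ell w(x)\,\kappa \tag{2.17}$$

as distributions. By (2.13), the limit is a finite measure and the convergence holds against every $\varphi\in C_c(0,1)$. If $\gamma=1$, the coefficient of $\psi'$ is zero. If $\gamma<1$, it is nonzero for large $x$, so $\psi'$ is a finite measure.

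The function

$$\chi_\rho(t,x)=\operatorname{sgn}(x)\min\big\{1,\ \rho^{-1}[\operatorname{sgn}(x)(b(t)-x)]^+\big\}$$

agrees outside $S$ with the signed indicator of the region that defines $R_k(b)$. For $x\ne0$ it belongs to $C_c(0,1)$ as a function of $t$. By (2.13), (2.17) and dominated convergence in $x$, we can pass to the limit in $\iint\chi_\rho m$. Then (2.14) allows us to let $\rho\to0$, and we obtain

$$\lim_kR_k(b_k)=\int\big(\ell^{\gamma-1}b-(M_\ell u)(b)\big)d\psi+\frac12\int\big((M_\ell w)(b)-(M_\ell w)(0)\big)d\kappa .$$

Since $\|M_\ell u-u\|$ and $\|M_\ell w-w\|$ are at most $2\delta^\gamma$, part (iii) follows. $\square$

**Proof of Theorem 2.1** Take $\delta=1$. In both settings, Lemmas 2.3 and 2.4(i) give

$$T_n=\ell^{\gamma-1}\epsilon^{-1}\Delta_n\psi_\zeta+O(1). \tag{2.18}$$

In (P) we have $\|\psi_\zeta\|=o(\sqrt n)$ by (2.2). By Lindeberg's theorem, $\sqrt n\Delta_n\psi_\zeta/\sigma(\zeta)\xrightarrow{d}N(0,1)$ along any subsequence on which $\sigma(\zeta_n)\to\infty$. This proves (iii). Because $\zeta_n\in[\epsilon_n/2,\epsilon_n]$ is arbitrary, it also proves necessity in (ii). Sufficiency in (ii) follows from Chebyshev's inequality. This proof of (ii) applies to $T_n$ for every $\gamma\le1$.

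Now consider (AS). Suppose $\|f_j\|=O(2^{\alpha j})$ and $\operatorname{Var}f_j(U)\le s_j^2$, with $\inf s_j>0$. On block $j$ we have $na_n\ge(2n_j\log j)^{1/2}$. Also $n_{j+1}\sim4n_j$ and $\|f_j\|(n_j\log j)^{1/2}=o(n_j)$. Bernstein's maximal inequality therefore gives, for fixed $x>0$ and large $j$,

$$P\Big(\max_{n_j\le n<n_{j+1}}|\Delta_nf_j|/a_n>x\Big)\le2j^{-x^2/(6s_j^2)}. \tag{2.19}$$

Write $\sigma_j=\sigma(2^{-j})$, and take $f_j=\psi_{2^{-j}}$ and $s_j=\max(\sigma_j,1)$. Under (2.3) the bound is summable for large $x$. With (2.18), this proves sufficiency in (i).

Conversely, assume the bounded LIL. The sums $Z_j=\sum_{n_j<i<n_{j+1}}\psi_{2^{-j}}(U_i)$ are independent and have $m_j\sim3n_j$ terms. Applying (2.18) at both ends of each block shows that $\limsup|Z_j|/(m_j\log j)^{1/2}<\infty$ a.s. By the zero–one law and the Borel–Cantelli lemma, there is $x\ge2$ with

$$\sum_jP\big(|Z_j|>x(m_j\log j)^{1/2}\big)<\infty .$$

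When $\sigma_j\ge1$, the Berry–Esseen error for $Z_j$ is $O(2^{-(1-\alpha)j})$, which is summable. The standard normal tail at $y\ge0$ is at least a constant times $e^{-y^2}$. Hence $\sum_{\sigma_j\ge1}j^{-x^2/\sigma_j^2}<\infty$. The remaining terms are at most $j^{-4}$, so (2.3) holds. $\square$

**Proof of Theorem 2.2** *Sufficiency.* For every $\gamma\le1$, condition (S) implies in both settings that

$$\Delta_n(\psi_\eta-\psi)=o(\epsilon_n). \tag{2.20}$$

In (P) this is Chebyshev's inequality. In (AS), choose a bounded $f$ with $\|\psi-f\|_{L^2(0,1)}<\rho$. Apply the Hartman–Wintner LIL to $\psi-f$, and apply (2.19) to $\psi_{\delta2^{-j}}-f$ with $s_j=\rho$ and $x=3\rho$. This gives $\limsup|\Delta_n(\psi_\eta-\psi)|/a_n\le4\rho$, and $\rho$ is arbitrary.

Lemma 2.4(iii) applies to the random functions $b_n$, by Skorokhod's representation in (P) and by relative compactness in (AS). Combining it with (2.7) and (2.20), we find that eventually

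$$|r_n|/\epsilon_n\le C\delta^\beta(1+\|b_n\|).$$

The left side does not depend on $\delta$, so $r_n=o(\epsilon_n)$. The multivariate CLT and the theorems of Donsker and Kiefer now give (2.4) and (2.5).

For $f\in C^1[0,1]$, Taylor's formula gives $\Delta_nf/a_n=\int f'b_n+o(1)$ in (AS). Approximate $\psi$ in $L^2$ by a sequence of such functions, and apply the Hartman–Wintner LIL to the differences. It follows that, almost surely, $\Delta_n\psi/a_n\to-\int\psi b'$ along every subsequence on which $b_n\to b\in\mathcal K$. Finkelstein's theorem then yields (2.6).

*Necessity.* We allow any $\gamma\le1$ and work in (P). Assume (2.4). By the proof of Theorem 2.1(ii), $\sigma(h)$ is bounded. By (2.8) and Lemma 2.4(i), $G_h(v)$ is then bounded for small $h$, uniformly over $C^2$-bounded sets of $v$.

*Step 1: compactness of $\psi_h$.* Fix $\delta$, and let $h_k\downarrow0$. After thinning the sequence, we may take $\zeta_n=h_k$ at $n=\lfloor h_k^{-2}\rfloor$. Pass to a subsequence on which

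$$\psi_{\delta h_k}\to f\ \text{ weakly in }L^2(0,1),\qquad\sigma^2(\delta h_k)\to\|f\|_2^2+\tau^2,$$

and on which Lemma 2.4(ii) holds for $R_{\epsilon_n,\delta h_k}$ with limit $\Phi$. The functionals $R_{h_k,\delta h_k}$ have the same limit, because $\epsilon^\gamma R_{\epsilon,\eta}(b)$ depends only on $\epsilon b$ and $\eta$, and $h_k/\epsilon_n\to1$.

The multivariate Lindeberg theorem gives

$$\big(\sqrt n\Delta_n\psi_{\delta h_k},\ b_n\big)\xrightarrow{d}\Big(-\int f\,dB+\tau\xi,\ B\Big),$$

where $\xi$ is standard normal and independent of $B$. Take a further subsequence on which this convergence is joint with that of $T_n$. Then (2.4) and (2.7) imply

$$\Big|T(B)+\delta^{\gamma-1}\Big(\int f\,dB-\tau\xi\Big)+\Phi(B)\Big|\le C\delta^\beta(1+\|B\|)\quad\text{a.s.} \tag{2.21}$$

Every term except $\tau\xi$ is a function of $B$, and $\xi$ is unbounded. Hence $\tau=0$, and the convergence to $f$ is strong. So $\{\psi_h\}$ is relatively compact in $L^2(0,1)$ as $h\downarrow0$.

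*Step 2: convergence of $G_h(v)$.* Fix $v\in\mathcal D$. Apply Step 1 to two sequences along which $G_h(v)$ tends to its upper and lower limits. This gives pairs $(f_1,\Phi_1)$ and $(f_2,\Phi_2)$. Put $f=f_1-f_2$ and $\Phi=\Phi_1-\Phi_2$. Subtracting the two versions of (2.21),

$$\Big|\delta^{\gamma-1}\int f\,dB+\Phi(B)\Big|\le C\delta^\beta(1+\|B\|)\quad\text{a.s.}$$

By the Cameron–Martin theorem the same holds with $B+v$ in place of $B$. This shift adds $\int fv'$ to the Wiener integral. Subtracting again,

$$\Big|\delta^{\gamma-1}\int fv'+\Phi(B+v)-\Phi(B)\Big|\le C\delta^\beta(1+\|B\|+\|v\|)\quad\text{a.s.}$$

Both sides are continuous in $B$, and $0$ lies in the support of $B$, so we may put $B=0$. Since $\Phi(0)=0$, (2.8) shows that the upper and lower limits of $G_h(v)$ differ by at most $C\delta^\beta(1+\|v\|)$. Letting $\delta\to0$, we see that $G_h(v)$ converges.

*Step 3: convergence of $A_{\pm h}$.* Let $\varphi,\chi\in\mathcal D$, with $\chi=1$ on the support of $\varphi$. Fix $s=\pm1$ and $\lambda>0$, and put $k(t)=\int_0^1g(t+shx)\,dx$. Then

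$$\int_0^1\big[G_h(sx\chi+\lambda\varphi)-G_h(sx\chi)\big]dx=h^{-\gamma}\int_0^1J(t)\big[k(t+h\lambda\varphi(t))-k(t)\big]dt .$$

The left side converges as $h\downarrow0$, by Step 2 and bounded convergence. We have $Jk'=sh^{\gamma-1}A_{sh}$ and $\|k'\|_2\le Ch^{\beta-1}$. By (2.11) and (2.12), the right side equals

$$s\lambda\int\varphi A_{sh}+O(h^{1-\alpha})+E_h,\qquad|E_h|\le C(\lambda\|\varphi\|)^{1+\alpha}.$$

Here $E_h$ comes from the double integral in (2.11), estimated as in Lemma 2.4(i). Divide by $\lambda$, let $h\downarrow0$, and then let $\lambda\downarrow0$. This shows that $\int\varphi A_{sh}$ converges.

By (2.16), $\psi_h'$ and $\kappa_h$ converge as distributions. Condition (C) follows from $\|\kappa_h\|_1\le C$. Condition (S) follows from Step 1, since all limit points of $\psi_h$ have mean zero and the same derivative. $\square$

## 3 Applications and Examples

We first check (S) and (C) for paths of Itô processes. Almost sure convergence of the Russo–Vallois approximations was studied by Gradinaru and Nourdin (2003). We include a proof of the version needed here.

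**Theorem 3.1** (L-Statistics Generated by Itô Processes) *Let $J$ and $g$ be Itô processes on $[0,1]$, driven by a finite-dimensional Brownian motion, with continuous adapted drift and diffusion coefficients. Almost every pair of paths satisfies (2.1) with $\alpha=\beta=1/2$, and satisfies (S) and (C) with*

$$\psi(y)=\int_0^yJ\circ dg+\text{const},\qquad\kappa=d[J,g].$$

*For each such fixed pair the conclusions of Theorem 2.2 hold. In particular, $L_n$ is asymptotically linear if and only if $[J,g]\equiv0$.*

**Proof** By localization we may assume that the processes and their coefficients are bounded. Extend the paths by constants, and cut them off smoothly outside $[-1,2]$. For $Y,Z\in\{J,g\}$ and $0\le y\le1$, the stochastic Fubini theorem gives

$$V_h(y):=\frac1h\int_0^yY(t)\big(Z(t+h)-Z(t)\big)dt=\int_0^{y+h}\Big(\frac1h\int_{(s-h)\vee0}^{s\wedge y}Y\Big)dZ(s).$$

Compare the last integrand with $Y(s)1_{\{s\le y\}}$. The difference is bounded on $[0,h]\cup[y,y+h]$, and is $O(h^{1/2})$ in every $L^p(P)$ elsewhere. By the Burkholder–Davis–Gundy inequality,

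$$\sup_yE\Big|V_h(y)-\int_0^yY\,dZ\Big|^{16}\le Ch^8 .$$

Along $h_k=k^{-1/4}$ we therefore have $V_h(y)\to\int_0^yY\,dZ$ almost surely, both in $L^2(dy)$ and at $y=1$. The paths are Hölder of order $1/3$, so $\|hV_h-h_kV_{h_k}\|=O(h_k^{5/3})$ for $h_{k+1}\le h\le h_k$. Hence the convergence holds as $h\downarrow0$.

Expanding the product of increments, we obtain in the same sense

$$\frac1h\int_0^y\big(Y(t+h)-Y(t)\big)\big(Z(t+h)-Z(t)\big)dt\to YZ\Big|_0^y-\int_0^yY\,dZ-\int_0^yZ\,dY=[Y,Z]_y .$$

Taking $Y=Z$ and $y=1$ proves (2.1). Taking $Y=J$ and $Z=g$ proves (C). With this last choice, (2.15) and continuity of the paths give $\int_0^y\psi_h'=V_h(y)+\frac12\int_0^y\kappa_h+o(1)$, uniformly in $y$. This proves (S). $\square$

Let $\mathcal L$ be the set of functions on $[0,1]$ that vanish at $0$ and have Lipschitz constant at most one. Write $\operatorname{sd}(f)$ for the standard deviation of $f(U)$.

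**Corollary 3.2** *For almost every Wiener path $W$, the statistic with $J=g=W$ satisfies*

$$\sqrt n(L_n-\mu)\xrightarrow{d}-\frac12\int_0^1W^2\,dB-\frac12\int_0^1|B(t)|\,dt .$$

*This limit is not normal and has mean $-\sqrt{2\pi}/16$. Almost surely,*

$$\limsup_n\frac{L_n-\mu}{a_n}=\frac12\min_{f\in\mathcal L}\operatorname{sd}(W^2-f),\qquad\liminf_n\frac{L_n-\mu}{a_n}=-\frac12\max_{f\in\mathcal L}\operatorname{sd}(W^2-f),$$

*and the second constant is strictly larger in absolute value.*

**Proof** Here $\psi=W^2/2+\text{const}$ and $\kappa(dt)=dt$. The first assertions follow from (2.5), Remark (ii) and $E|B(t)|=(2t(1-t)/\pi)^{1/2}$.

The functional in (2.6) equals $\frac12\min_{f\in\mathcal L}\int(f-W^2)b'$. Its minimum over $\mathcal K$ is the stated lower limit. Its maximum is the stated upper limit by the minimax theorem, since $\mathcal L$ and $\{b':b\in\mathcal K\}$ are convex and weakly compact in $L^2$. Finally, the minimum over $\mathcal L$ is at most $\operatorname{sd}(W^2)$. The maximum exceeds $\operatorname{sd}(W^2)$, by the parallelogram law applied to $\pm f$. $\square$

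For two independent Wiener paths we have $\kappa=0$, so the limit is normal. This completes Example 1.1.

**Example 3.3** (Common jumps) Let $J$ and $g$ have bounded variation. For $\varphi\in\mathcal D$,

$$\int\varphi\psi_h'=\int M_h(\varphi J)\,dg,\qquad\int\varphi\kappa_h=\iint\Big(\frac1h\int\varphi(t)1_{\{s,y\in(t,t+h]\}}dt\Big)dJ(s)\,dg(y).$$

The variations of the $\psi_h$ are uniformly bounded. Dominated convergence and Helly's theorem give (S) and (C), with $d\psi=\frac12(J(t-)+J(t+))\,dg$. The measure $\kappa$ places at each common jump the product of the two jumps. For bounded observations, $H(x)=x$ and $J$ the indicator of an interval, (2.5) is the limit of Stigler (1973) for the trimmed mean, up to its normalizing constant.

**Example 3.4** (Example 1.2 continued) Cut off both series smoothly outside $[-1,2]$, and let $h=2^{-j}$. On $[0,1]$,

$$D_hg(t)=2\pi\sum_{k<j}2^{k/2}\theta_k\cos(2^{k+1}\pi t),\qquad\theta_k=\frac{\sin(2^{k+1}\pi h)}{2^{k+1}\pi h},\qquad\sum_{k<j}|1-\theta_k|\le C.$$

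Multiply by $J$ and integrate over $[0,y]$. The $k$th diagonal term is $\pi e_k\theta_ky+O(2^{-k})$. The term with distinct indices $k,l$ is $O(2^{-(k+l)/2})$. Therefore

$$\sigma(2^{-j})=\frac{\pi}{\sqrt{12}}\,|e_1+\dots+e_j|+O(1).$$

If $e_k\equiv1$, Theorem 2.1(iii) gives $\sqrt n(L_n-\mu)/\log_2n\xrightarrow{d}N(0,\pi^2/48)$.

Now let $e_k=0$, except that for each $m\ge1$ a run of $m$ ones followed by $m$ minus ones begins at $k=2^{m^3}$. Then $\sigma$ is unbounded, but it is bounded off these runs. The $m$th run contributes at most $2m\,2^{-cm/C}$ to (2.3), so that series converges for large $c$. By Theorem 2.1, the bounded LIL holds and $\sqrt n(L_n-\mu)$ is not bounded in probability.

## 4 Fractional Limit Laws for L-Statistics

When $\gamma<1$, conditions (S) and (C) still characterize joint convergence. Both parts of the limit then become nonlinear.

**Theorem 4.1** (Necessary and Sufficient Conditions Below the Borderline) *Assume (2.1) with $\gamma<1$. Then (2.4) holds if and only if (S) and (C) hold. When they do, $\psi$ has a version of bounded variation, and $T(B)=\Gamma(B)$ a.s., where*

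$$\Gamma(b)=\int\operatorname{sgn}(b)|b|^\gamma\,d\psi-\frac12\int|b|^\gamma\,d\kappa .$$

*Moreover, the set of limit points of $(L_n-\mu)/a_n^\gamma$ is almost surely $\Gamma(\mathcal K)$.*

**Proof** Necessity was proved with Theorem 2.2. Assume (S) and (C). By Lemma 2.4(iii), we may take $\psi$ of bounded variation. Integration by parts and Kiefer's theorem give, in both settings,

$$\epsilon^{-1}\Delta_n\psi=-\epsilon^{-1}\int(\mathbb F_n-I)\,d\psi=\int b_n\,d\psi+o(1).$$

Insert this, (2.20) and Lemma 2.4(iii) into (2.7). The two terms $\ell^{\gamma-1}\int b_n\,d\psi$ cancel, so eventually

$$|T_n-\Gamma(b_n)|\le C\delta^\beta(1+\|b_n\|).$$

Since $\delta$ is arbitrary, $T_n=\Gamma(b_n)+o(1)$. The functional $\Gamma$ is continuous in the supremum norm, and the theorems of Donsker and Finkelstein finish the proof. $\square$

**Example 4.2** Let $J=g$ be a path of fractional Brownian motion with increment variance $|h|^{2\alpha}$, where $\alpha<1/2$. Marcus and Rosen (2008, Theorem 2.3) proved that, almost surely,

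$$h^{-2\alpha}\int_s^y\big(g(t+h)-g(t)\big)^2dt\to y-s\quad\text{for all }s<y .$$

After a smooth cutoff, this gives (2.1) with $\beta=\alpha$, and (C) with $\kappa(dt)=dt$. Also,

$$\psi_h(y)=\tfrac12h^{-2\alpha}\int_{y-h}^yg(t)g(t+h)\,dt+\text{const},$$

so (S) holds with $\psi=0$. Hence, for almost every path,

$$n^{\alpha}(L_n-\mu)\xrightarrow{d}-\frac12\int_0^1|B(t)|^{2\alpha}dt .$$

Almost surely, $(L_n-\mu)/a_n^{2\alpha}$ has upper limit $0$ and lower limit $-\frac12\max_{b\in\mathcal K}\int_0^1|b|^{2\alpha}$.
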